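# Predicting a Two-State Hidden Markov Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The next symbol of a hidden Markov model can be predicted at a nearly parametric rate with no assumption on its parameters. For two hidden states, $\ell$ letters and $n$ observations, Han, Jiang and Wu (2024) showed that the optimal Kullback–Leibler risk is $\widetilde\Theta(\ell/n)$. Their optimal predictor takes time $n^{O(\ell)}$, their efficient predictor has risk $O(\log\ell/\log n)$, and their hardness results require many hidden states.

We determine the polynomial-time rate for two states. We give an efficient predictor with risk $\widetilde O(\sqrt{\ell/n})$ on every stationary two-state model. Under the hypergraphic planted dense subgraph recovery conjecture, this is optimal up to $n^{o(1)}$ for every $\ell=n^\alpha$ with $0<\alpha<1$. The hypergraphic planted-clique conjecture alone already rules out risk $\operatorname{poly}(\ell)/n^{1/2+\varepsilon}$. Two hidden states therefore suffice for a statistical–computational gap.

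## 1 Introduction

In next-symbol prediction, a learner observes a path $X_{1:n}$ of an unknown stationary process on $\ell$ letters and outputs a distribution $Q(\cdot\mid X_{1:n})$. It is compared with an oracle that knows the law $P$ of the process, through the risk
$$
\mathbb E\,\mathrm{KL}\big(P(X_{n+1}\in\cdot\mid X_{1:n})\,\big\|\,Q(\cdot\mid X_{1:n})\big).
$$
This benchmark remains meaningful when the process mixes slowly or its parameters cannot be identified.

Hidden Markov models (HMMs) are the basic example with unbounded memory. For a constant number $k$ of hidden states, Han, Jiang and Wu (2024) proved that the minimax risk has order $(\ell/n)\log(n/\ell)$ once $n/\ell$ is large. They attain it by dynamic programming in time $n^{O(k^2+k\ell)}$, which is polynomial only for constant alphabets. In polynomial time they obtain risk $O(\log k\log\ell/\log n)$, a bound that does not vanish when $\ell=n^\alpha$. They also show, under a hardness assumption, that vanishing risk is then unattainable in polynomial time if $k$ is a sufficiently large constant.

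These results leave models with few states and many letters undecided, starting with the smallest nontrivial one:

> *How accurately can a polynomial-time algorithm predict a hidden Markov model with two states?*

### 1.1 Overview of Our Results

The answer is the square root of the minimax rate. Up to lower-order factors, risk $\epsilon$ costs $\ell/\epsilon$ observations with unlimited computation and, conditionally, $\ell/\epsilon^2$ observations in polynomial time.

**Computational lower bounds.** Assume the recovery conjecture of Luo and Zhang (2022) for hypergraphic planted dense subgraph (HPDS). Theorem 5.3 excludes risk $O(n^{-\varepsilon}\sqrt{\ell/n})$ along $\ell=\lfloor n^\alpha\rfloor$, for all fixed $\alpha\in(0,1)$ and $\varepsilon>0$. The hard chains mix in a constant number of steps. Under the hypergraphic planted-clique (HPC) conjecture instead, Theorem 5.4 excludes risk $O(n^{-1/2-\varepsilon})$. This already makes $\sqrt{\ell/n}$ the best uniform guarantee of the form $\ell^an^{-b}$.

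**Efficient upper bound.** Theorem 4.1 gives risk $O(\sqrt{\ell/n}\,\log^4n)$ unconditionally. It requires no mixing, no separation between the emissions, and no lower bound on any probability.

*Table 1: Prediction risk for $\ell=\lfloor n^\alpha\rfloor$. HJW stands for Han, Jiang and Wu (2024).*

| Hidden states | Minimax risk | Polynomial-time upper bound | Computational lower bound |
|---|---|---|---|
| A large constant | $\widetilde\Theta(\ell/n)$ [HJW] | – | risk does not vanish [HJW] |
| Two | $\widetilde\Theta(\ell/n)$ [HJW] | $\widetilde O(\sqrt{\ell/n})$ [Thm. 4.1] | $n^{-o(1)}\sqrt{\ell/n}$ [Thm. 5.3] |

### 1.2 From Bigrams to Prediction

The centered matrix of consecutive-letter frequencies of a two-state HMM has rank at most one. Its direction is the difference of the two emission laws. Once this direction is estimated, only constantly many parameters remain, and they can be enumerated.

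Two difficulties arise. First, normalizing by letter frequencies amplifies the noise from letters that only a rare state emits. We therefore add a regularizer whose total mass is the squared Hellinger distance between the emissions. At this scale the noise is $\widetilde O(\sqrt{\ell/n})$, and the normalized error still controls Hellinger distance.

Second, the error in the emissions grows like $1/|\lambda|$, where $\lambda$ is the second eigenvalue of the hidden chain. One transition contracts the filtering error by $|\lambda|$, and the two factors cancel.

### 1.3 Overview of the Hardness Reductions

Let one state have stationary probability $p$, and let its visits last long enough for an oracle to recognize them. A predictor that misses this state then loses about $p$ per step. The state can be learned when $p\gg\ell/n$, but it is hidden in the bigram noise until $p\approx\sqrt{\ell/n}$.

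Both reductions place a planted structure in this rare state. A predictor promises nothing on inputs outside the model, so each reduction must produce a path close in total variation to a true HMM sample. For HPDS, letters are vertices and segments of the path are read from hyperedges, so an accurate prediction during a visit reveals the planted set. For HPC, segments are read from rows of the flattened adjacency tensor, and we test whether the predictions depart from uniform.

## 2 Related Work

**Prediction without mixing.** Falahatgar et al. (2016) and Han, Jana and Wu (2021) determined prediction risks for Markov chains. Sharan et al. (2018) analyzed short-memory predictors for HMMs. Han, Jiang and Wu (2024) obtained the minimax rates for HMMs and renewal processes, and we use their averaging of a sequential code over shifts. For renewal processes, Chen and Ma (2026) attain the minimax rate in polynomial time.

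**Spectral learning.** Mossel and Roch (2005) and Hsu, Kakade and Zhang (2012) learn HMMs efficiently, with guarantees that depend on condition numbers. Abraham, Gassiat and Naulet (2023) study parameter estimation for two-state models near independence. The closest algorithmic work is that of Huang et al. (2018), who learn well-separated two-state models from $O(\ell)$ observations. Jain and Orlitsky (2020) learn low-rank probability matrices in $L_1$. Regularized normalization is familiar from spectral clustering (Chaudhuri, Chung and Tsiatas, 2012), and the contraction of filtering errors in KL divergence appears in Boyen and Koller (1998).

**Planted structures and average-case hardness.** Earlier HMM lower bounds encode noisy parities or constraint satisfaction problems in many hidden states (Mossel and Roch, 2005; Sharan et al., 2018). Assos, Brahmbhatt and Hazan (2026) reduce HPC to adversarial tracking of two comparators. Our proof of Theorem 5.4 uses their assignment of hyperedge indices to time blocks and coordinates, and a similar comparison of the learner with the null prediction. It also uses row subsampling as in Berthet and Rigollet (2013) and Bernoulli cloning as in Brennan, Bresler and Huleihel (2019). For graphs, the dense subgraph recovery conjecture goes back to Chen and Xu (2016), with low-degree evidence due to Schramm and Wein (2022).

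## 3 Preliminaries

**Notation.** We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$. For nonnegative vectors, let $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Then $H$ is a metric, $H^2$ is jointly convex, and $H^2(p,q)\le\|p-q\|_1$. For distributions, $H^2\le\mathrm{KL}$. Conversely (Birgé and Massart, 1998),
$$
\mathrm{KL}(p\|q)\lesssim H^2(p,q)\log n\qquad\text{if }\min_xq(x)\ge n^{-2}.\tag{1}
$$

**Definition 3.1 (Two-state HMM).** Let $(Z_t)$ be a stationary Markov chain on $\{0,1\}$ with transition matrix $M$. Given this chain, the letters $X_t\in[\ell]$ are independent with laws $\nu_{Z_t}$. We write
$$
p=\Pr(Z_t=1),\qquad\lambda=M(1,1)-M(0,1),\qquad\nu_\theta=(1-\theta)\nu_0+\theta\nu_1 .
$$
Stationarity gives $M(z,1)=p+\lambda(z-p)$.

For $\lambda\ge0$ the chain can be generated in *segments*. After each step, the current segment continues with probability $\lambda$, and otherwise a new one begins. Each segment receives an independent $\mathrm{Bernoulli}(p)$ state. We denote this model by $\mathsf{HMM}(p,\lambda,\nu_0,\nu_1)$.

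**Definition 3.2 (Prediction risk).** $\mathsf{Risk}(Q)$ is the supremum of the risk in Section 1 over all two-state HMMs on $[\ell]$. The expectation includes the predictor's randomness. A predictor is *efficient* if it outputs its $\ell$ probabilities in time $\operatorname{poly}(n,\ell)$. We count real arithmetic operations and allow singular value decompositions.

The reductions run a predictor on sliding windows of a path $X_{1:2n}$. For $n\le t<2n$, let $P_t$ be the law of $X_{t+1}$ given $X_{t-n+1:t}$, and let $Q_t$ be the prediction from that window. By stationarity,
$$
\mathbb E\sum_{t=n}^{2n-1}H^2(P_t,Q_t)\le n\,\mathsf{Risk}(Q).\tag{2}
$$

## 4 Upper Bounds

**Theorem 4.1.** *There is a deterministic efficient predictor with $\mathsf{Risk}(Q)\lesssim\sqrt{\ell/n}\,\log^4n$ for all $2\le\ell\le n$.*

Set
$$
\eta=\sqrt{\ell\log n/n},\qquad m=\lceil\sqrt n\rceil,\qquad T=n-m+1.
$$
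We may assume that $\eta$ is below a small absolute constant, since the uniform prediction has risk at most $\log\ell$.

**Candidate emissions.** From a training path $X_{1:T}$, form the empirical letter distribution $\hat\nu$ and the bigram matrix $\hat B=T^{-1}\sum_{t=1}^Te_{X_t}e_{X_{t+1}}^\top$, with indices modulo $T$. For each $\gamma\in\{2,1,\frac12,\ldots\}$ with $\gamma\ge\eta$, put $\hat W=\operatorname{diag}(\hat\nu+\gamma/\ell)$. Define $g_\gamma$ so that $\hat W^{-1/2}g_\gamma$ is a top unit left singular vector of
$$
\hat W^{-1/2}(\hat B-\hat\nu\hat\nu^\top)\hat W^{-1/2}.
$$
For each multiple $u$ of $1/n$ in $[-n,n]$, take the positive part of $\hat\nu+ug_\gamma$. If it is nonzero, normalize it and mix in the uniform distribution with weight $1/n$. The resulting list $\mathcal L$ has polynomial size, and every probability in it is at least $n^{-2}$.

**Experts.** An expert chooses an initial state, emissions $q_0,q_1\in\mathcal L$, and a transition matrix $\hat M$ whose entries are positive multiples of $1/(4n)$. It runs the Bayes filter of this model on the letters after the training path. Let $\hat b$ be its current posterior. A *plain* expert predicts $\sum_z(\hat b\hat M)(z)q_z$. A *refitted* expert also chooses $q_0',q_1'\in\mathcal L$ and predicts $\sum_z\hat b(z)q_z'$.

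We combine all experts by the Bayes mixture with a uniform prior. Its cumulative log loss exceeds that of any expert by at most $O(\log n)$.

**The predictor.** For each $s\in[m]$, train on the $T$ letters ending at time $n-s+1$. Feed the remaining $s-1$ letters to the mixture and record its next prediction. Output the average of these $m$ predictions.

The analysis rests on two lemmas. Let $f_z$ be the fraction of the times $1,\ldots,T$ spent in state $z$. Put $\bar z=f_1$ and $v=f_0f_1$, and read $\eta/0$ as $\infty$. The first lemma is proved in Appendix B.

**Lemma 4.2.** *With probability $1-O(1/n)$, for all $\theta\in[0,1]$,*
$$
\min_{q\in\mathcal L}H^2(\nu_\theta,q)\lesssim\eta+|\theta-\bar z|\,\min\Big\{1,\frac{\eta}{|\lambda|v}\Big\}.
$$

The second lemma takes the place of a mixing assumption.

**Lemma 4.3.** *For $0\le s\le m$, we have $\mathbb E\min\{1,\eta/f_{Z_{T+s}}\}\lesssim\eta\log n$.*

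*Proof.* Let $J_t$ count the visits to state $Z_t$ during $[1,t]$. Stationarity makes $\mathbb E[1/J_t]$ nonincreasing in $t$, and $\sum_{t\le T}1/J_t\le2(1+\log T)$ on every path. Hence $\mathbb E[1/J_{T+s}]\lesssim(\log n)/n$.

Also $Tf_{Z_{T+s}}\ge J_{T+s}-m$ and $m\lesssim\eta n$. Whether or not $J_{T+s}\ge2m$, it follows that $\min\{1,\eta/f_{Z_{T+s}}\}\lesssim\eta n/J_{T+s}$. ∎

*Proof of Theorem 4.1.* Let $\mathcal F=(X_{1:T},Z_{1:T})$, and let $b_s$ be the law of $Z_{T+s}$ given $\mathcal F$ and $X_{T+1:T+s}$. Put $\mu_z=\nu_{M(z,1)}$. Given $\mathcal F$ and the earlier letters, $X_{T+s}$ has law $P_s^*=\sum_zb_{s-1}(z)\mu_z$.

*Reduction to one expert.* By Jensen's inequality and stationarity, our expected log loss is at most $1/m$ times that of the mixture on $X_{T+1:T+m}$. The oracle's expected loss is the conditional entropy of $X_{n+1}$ given $X_{1:n}$. Conditioning also on $Z_{n-s+1}$ shows that it is at least $\mathbb E[-\log P_s^*(X_{T+s})]$, for each $s\in[m]$. Thus any expert chosen as a function of $\mathcal F$, with predictions $E_s$, bounds our risk by
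$$
O\Big(\frac{\log n}m\Big)+\frac1m\sum_{s=1}^m\mathbb E\,\mathrm{KL}(P_s^*\|E_s).\tag{3}
$$

Choose the initial state $Z_T$. Choose $\hat M\ge(1-1/n)M$ entrywise, by rounding $(1-1/n)M+1/(2n)$. Let $q_z$ and $q_z'$ be the members of $\mathcal L$ closest in Hellinger distance to $\nu_z$ and $\mu_z$.

We have $f_z|z-\bar z|=v$ and $M(z,1)-\bar z=\lambda(z-\bar z)+(1-\lambda)(p-\bar z)$. On the event of Lemma 4.2, therefore,
$$
H^2(\nu_z,q_z)\lesssim\min\Big\{1,\frac\eta{|\lambda|f_z}\Big\},\qquad
H^2(\mu_z,q_z')\lesssim\eta+|p-\bar z|+\min\Big\{|\lambda|,\frac\eta{f_z}\Big\}.\tag{4}
$$
The complementary event adds $O((\log n)/n)$ to the expectations below. Let $A_s=\mathbb E\,\mathrm{KL}(\nu_{Z_{T+s}}\|q_{Z_{T+s}})$. By (1), (4) and Lemma 4.3,
$$
|\lambda|A_s\lesssim\eta\log^2n.\tag{5}
$$

*Filter error.* The matrix $M$ is a mixture of a permutation matrix, with weight $|\lambda|$, and a stochastic matrix with equal rows. Convexity gives
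$$
\mathrm{KL}(bM\|\hat bM)\le|\lambda|\,\mathrm{KL}(b\|\hat b).\tag{6}
$$
Replacing $\hat bM$ by $\hat b\hat M$ adds at most $2/n$ to the left side.

Let $D_s=\mathbb E\,\mathrm{KL}(b_s\|\hat b_s)$, and let $R_s=\mathbb E\,\mathrm{KL}(P_s^*\|E_s)$ for the plain expert. Apply the chain rule to the pair $(Z_{T+s},X_{T+s})$ in both orders:
$$
R_s+D_s=\mathbb E\,\mathrm{KL}(b_{s-1}M\|\hat b_{s-1}\hat M)+A_s\le|\lambda|D_{s-1}+A_s+2/n.
$$
Since $D_0=0$, summing yields
$$
\sum_{s=1}^m\big(R_s+(1-|\lambda|)D_{s-1}\big)\le\sum_{s=1}^m(A_s+2/n).\tag{7}
$$

*Case $|\lambda|>1/2$.* By (5) and (7), the average of $R_s$ is $O(\eta\log^2n)$. We use the plain expert in (3).

*Case $|\lambda|\le1/2$.* Now (5) and (7) bound the average of $|\lambda|D_{s-1}$ by $O(\eta\log^2n)$. We use the refitted expert and abbreviate $b=b_{s-1}$, $\hat b=\hat b_{s-1}$. The triangle inequality through $\sum_z\hat b(z)\mu_z$, data processing, (6) and convexity give
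$$
H^2(P_s^*,E_s)\le2|\lambda|\,\mathrm{KL}(b\|\hat b)+2\sum_z\hat b(z)H^2(\mu_z,q_z').
$$
Since $\hat b(z)\le2b(z)+2\,\mathrm{KL}(b\|\hat b)$, the second bound in (4) implies
$$
H^2(P_s^*,E_s)\lesssim|\lambda|\,\mathrm{KL}(b\|\hat b)+\eta+|p-\bar z|+\sum_zb(z)\min\{1,\eta/f_z\}.
$$
The correlation of $Z_t$ and $Z_{t+j}$ is $\lambda^j$, so $\mathbb E|p-\bar z|\lesssim n^{-1/2}$. Lemma 4.3 bounds the expectation of the last sum by $O(\eta\log n)$. By (1), the quantity (3) is $O(\eta\log^3n)$. ∎

## 5 Computational Hardness for Two Hidden States

Both of our assumptions concern $r$-uniform hypergraphs on $N$ vertices, for every fixed $r$.

**Conjecture 5.1 (HPC; Luo and Zhang, 2020).** *Fix $r\ge2$ and $\beta\in(0,1/2)$. In the null model, hyperedges appear independently with probability $1/2$. The planted model adds all hyperedges inside a uniformly random set of $\lfloor N^\beta\rfloor$ vertices. No randomized polynomial-time test has error tending to zero under both models.*

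**Conjecture 5.2 (HPDS recovery; Luo and Zhang, 2022).** *Fix $r\ge2$ and $\beta\in(1/2,1)$, and let $S$ be a uniformly random set of $\kappa=N^{\beta+o(1)}$ vertices. Hyperedges appear independently, with probability $p_{\rm in}\le1/2$ inside $S$ and probability $p_{\rm out}<p_{\rm in}$ elsewhere. Suppose that*
$$
\limsup_{N\to\infty}\ \log_N\frac{\kappa^{r-1}(p_{\rm in}-p_{\rm out})}{\sqrt{p_{\rm out}(1-p_{\rm out})}}<\frac{r-1}2.\tag{8}
$$
*Then no randomized polynomial-time algorithm outputs $S$ with probability tending to one.*

Condition (8) says that the excess degree of a planted vertex is polynomially smaller than the standard deviation of a degree. We use Conjecture 5.2 for sparse hypergraphs with $p_{\rm in}/p_{\rm out}$ polynomially large. We do not know how to derive that case from Conjecture 5.1, so we give a lower bound under each assumption.

**Theorem 5.3 (Computational lower bound under HPDS).** *Assume Conjecture 5.2, and fix $\alpha\in(0,1)$ and $\varepsilon>0$. No randomized efficient predictor has $\mathsf{Risk}(Q)=O(n^{-\varepsilon}\sqrt{\ell/n})$ along $\ell=\lfloor n^\alpha\rfloor$. This holds even for models with $\lambda\to0$.*

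**Theorem 5.4 (Computational lower bound under HPC).** *Assume Conjecture 5.1, and fix $\alpha\in(0,1)$ and $\varepsilon>0$. No randomized efficient predictor has $\mathsf{Risk}(Q)=O(n^{-1/2-\varepsilon})$ along $\ell=\lfloor n^\alpha\rfloor$. Consequently, an efficient guarantee $\widetilde O(\ell^an^{-b})$ for all $2\le\ell\le n$ requires $b\le1/2$ and $a\ge b$.*

Theorem 5.3 is proved in Appendix A. Here we prove Theorem 5.4. Fix $r\ge12$ with $3/(r-2)<\min\{\alpha,\varepsilon\}$, and set
$$
\beta=\tfrac12-\tfrac1r,\quad d=\lfloor N/r\rfloor,\quad n=d^{r-2},\quad\lambda=1-\tfrac1d,\quad h=\lceil\log^2n\rceil,\quad\tau=\tfrac1{2h}.
$$
We use the $2d\le\ell$ letters $[d]\times\{\pm1\}$ and write $U$ for the uniform law on them.

**Reduction construction.** Choose disjoint vertex sets $V_1,\ldots,V_r$ of size $d$. Form a sign matrix with rows $V_1\times\cdots\times V_{r-1}$ and columns $V_r=[d]$, in which $+1$ marks a hyperedge.

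Replace each entry by $h$ signs, called its *clones*. Let $\Pi_\tau$ be the product law on $\{\pm1\}^h$ with means $\tau$. The clones of a $+1$ are drawn from $\Pi_\tau$, and those of a $-1$ from $2\Pi_0-\Pi_\tau$. The latter is a probability law because $(1+\tau)^h<2$. Its prefix marginals are explicit, so it can be sampled one sign at a time. The clones of an unbiased entry have law $\Pi_0$.

Cut $[2n]$ into segments with continuation probability $\lambda$. Assign rows to segments uniformly without replacement. At each step, draw a uniform column $j$ and output $(j,\sigma)$, where $\sigma$ is the next unused clone in column $j$ of the current row. Abort if none remains.

**The planted model.** Let $C$ be the clique. With probability $1-o(1)$, every $|C\cap V_i|$ is $\Theta(d^\beta)$, and we condition on such a clique. Let $S=C\cap V_r$, and let $p$ be the fraction of rows whose vertices all lie in $C$. Define
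$$
\nu_1(j,\sigma)=\frac{1+\tau\sigma\mathbf 1\{j\in S\}}{2d},\qquad\chi=\frac{\tau^2|S|}d.
$$
Since $(1-\beta)(r-1)<(r+1)/2$ and $\beta>1/3$, for large $N$ we have
$$
p\ge n^{-1/2}d^{-3/2},\qquad\chi\ge d^{-2/3}.\tag{9}
$$

The first lemma identifies the law of the output.

**Lemma 5.5.** *Up to total variation $o(1)$, the output is i.i.d. from $U$ under the null model, and is a path of $\mathsf{HMM}(p,\lambda,U,\nu_1)$ under the planted model.*

*Proof.* After a column is used, it is used again in the same segment with probability at most $1/2$. The reduction therefore aborts with probability at most $2nd\,2^{-h}=o(1)$.

Condition on segments, rows and columns that cause no abort. The output signs are then independent. Their mean is $\tau$ when the row and column both lie in the clique, and zero otherwise.

It remains to compare the planted-row indicators with independent $\mathrm{Bernoulli}(p)$ variables. For an urn of $R$ balls in two colors, the color sequences of $j$ draws with and without replacement are at total variation distance at most $4j/R$ (Diaconis and Freedman, 1980). Here $j=2n$ and $R=nd$. ∎

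The second lemma shows that the oracle's predictions are far from uniform in total.

**Lemma 5.6.** *Under $\mathsf{HMM}(p,\lambda,U,\nu_1)$, with probability $1-o(1)$,*
$$
\sum_{t=n}^{2n-1}H^2(P_t,U)\ge np\chi/48.
$$

*Proof.* Let $\rho_t=\Pr(Z_{t+1}=1\mid X_{t-n+1:t})$. Then $P_t=(1-\rho_t)U+\rho_t\nu_1\le2U$, so
$$
H^2(P_t,U)\ge\frac{\chi\rho_t^2}6\ge\frac\chi6\Big(\frac{Z_{t+1}}2-(Z_{t+1}-\rho_t)^2\Big).
$$
The sum $\sum_tZ_{t+1}$ has mean $np$ and variance at most $2npd$. By (9), $np/d\to\infty$, so this sum exceeds $np/2$ with probability $1-o(1)$.

Next, $\rho_t$ is the estimator of $Z_{t+1}$ from the window with least mean squared error. We compare it with a simple estimator. Add $\sigma\mathbf 1\{j\in S\}$ over the last $w=\lceil d^{3/4}\rceil$ letters, and guess state $1$ if the sum exceeds $w\tau|S|/(2d)$.

The state changes between times $t-w+1$ and $t+1$ with probability at most $2wp/d=o(p)$. If it does not change, Bernstein's inequality bounds the probability of a wrong guess by $e^{-\Omega(w\chi)}\le e^{-\Omega(d^{1/12})}=o(p)$. Thus $\mathbb E(Z_{t+1}-\rho_t)^2=o(p)$. By Markov's inequality, $\sum_t(Z_{t+1}-\rho_t)^2\le np/8$ with probability $1-o(1)$. ∎

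*Proof of Theorem 5.4.* Suppose $\mathsf{Risk}(Q)=O(n^{-1/2-\varepsilon})$. Run the reduction and compute
$$
G=\sum_{t=n}^{2n-1}H^2(Q_t,U).
$$
Declare "planted" if $G\ge\sqrt n/d^3$. By Lemma 5.5, it suffices to analyze this test on exact HMM paths. Our choice of $r$ gives $n\,\mathsf{Risk}(Q)=o(\sqrt n/d^3)$.

Under the null model, $P_t=U$. By (2) and Markov's inequality, the test errs with probability $o(1)$. Under the planted model,
$$
G\ge\tfrac12\sum_tH^2(P_t,U)-\sum_tH^2(P_t,Q_t).
$$
With probability $1-o(1)$, the first term is $\Omega(\sqrt n\,d^{-13/6})$ by Lemma 5.6 and (9), and the second is at most $\sqrt n/d^3$ by (2). The test again errs with probability $o(1)$, contradicting Conjecture 5.1.

For the last assertion, letting $\alpha\to0$ gives $b\le1/2$. The minimax lower bound $\Omega(\ell/n)$ of Han, Jiang and Wu gives $a\alpha-b\ge\alpha-1$. Letting $\alpha\to1$ gives $a\ge b$. ∎

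## 6 Conclusion and Future Work

Every stationary two-state HMM can be predicted efficiently with risk $\widetilde O(\sqrt{\ell/n})$. This rate is optimal at every polynomial alphabet size under HPDS recovery, and optimal among uniform bounds $\ell^an^{-b}$ under HPC.

The same separation holds for universal compression. Using Theorem 4.1 at each step, after coding the first $\ell$ letters uniformly, gives an efficient sequential code with expected redundancy $\widetilde O(\sqrt{\ell n})$. Conversely, a sequential code with redundancy $R$ on $n+1$ letters yields a predictor with risk at most $(R+\log2)/n$, by averaging its conditionals (Han, Jiang and Wu, 2024, Propositions 1 and 2). Both lower bounds therefore transfer, whereas unrestricted codes achieve $O(\ell\log n)$.

It remains open whether HPC alone implies Theorem 5.3. The exact polynomial-time rate for three states is another natural question.

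## AI Disclosure

This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

## References

- K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inf. Theory*, 2023.
- A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv, 2026.
- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.
- M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.
- K. Chaudhuri, F. Chung and A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. *COLT*, 2012.
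- X. Chen and Y. Ma. Polynomial-time minimax prediction for stationary renewal processes. arXiv:2611.01430, 2026.
- Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Learning Markov distributions: does estimation trump compression? *ISIT*, 2016.
- Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*, 2021.
- Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024. arXiv:2404.15454.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
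- Q. Huang, S. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.
- A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.
- Y. Luo and A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.
- Y. Luo and A. R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. *Ann. Statist.*, 2022.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A The Dense Subgraph Reduction and Proof of Theorem 5.3

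Let $c=\lceil4/\alpha\rceil$, and fix $\delta>0$ with
$$
(2c+7)\delta<\min\{\varepsilon,\,1-\alpha,\,1/2\}.
$$
In particular, $\delta<\alpha/16$. The vertex set is the alphabet $[\ell]$. Take $n=\lceil\ell^{1/\alpha}\rceil$, so that $\ell=\lfloor n^\alpha\rfloor$. Set
$$
r=\lceil3/\delta^2\rceil,\qquad\kappa=\lceil\ell n^{-2\delta}\rceil,\qquad K=\ell/\kappa=(1+o(1))n^{2\delta},\qquad\lambda=n^{-\delta^2},
$$
$$
p_0=K^{-2}\sqrt{\ell/n},\qquad p=\tfrac12p_0K^{-c},\qquad p_{\rm out}=\frac{4n(1-p_0)}{\binom\ell r},\qquad p_{\rm in}=p_{\rm out}+\frac{4np_0}{\binom\kappa r}.
$$
Constants in this appendix may depend on $\alpha$ and $\delta$. For large $n$, we have $\kappa\ge n^{\alpha/2}$, $p\ge1/n$ and $\lambda K\ge2n^\delta$. The ratio in (8) is
$$
\Theta\big(p_0\sqrt n\,\ell^{r/2}/\kappa\big)=\Theta\big(\ell^{(r-1)/2}/K\big),
$$
so Conjecture 5.2 applies with $\beta=1-2\delta/\alpha$. We fix $S$ and write $U$ and $U_S$ for the uniform laws on $[\ell]$ and $S$.

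A *sample tuple* is an ordered tuple of $r$ distinct letters. With probability $p_0$ it is *planted* and drawn uniformly from $S$. Otherwise it is drawn uniformly from $[\ell]$.

**Lemma A.1.** *From the hypergraph, one can generate in polynomial time a path $X_{1:2n}$ of $\mathsf{HMM}(p,\lambda,U,U_S)$ together with $n$ sample tuples, all mutually independent, up to total variation $o(1)$.*

*Proof.* We extract tuples, introduce repeated letters, and then form segments.

**Step 1: Independent tuples.** The expected number of hyperedges is $4n$. Replacing each edge indicator by a Poisson variable with the same mean costs total variation at most $4np_{\rm in}=O(n^2/\kappa^r)=o(1)$. The resulting Poisson process has at least $3n$ points with probability $1-o(1)$. Given their number, its points are i.i.d. Randomly ordering the edges, and the vertices within each edge, therefore gives $3n$ independent sample tuples. Set $n$ of them aside.

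**Step 2: Repeated letters.** We convert each remaining tuple into a draw from $(1-p)U^{\otimes r}+pU_S^{\otimes r}$. Consider an equality pattern $\Gamma$, that is, a partition of $[r]$, with $r-i$ classes. Its probabilities under the two product laws are known numbers
$$
u_\Gamma=(1+o(1))\ell^{-i},\qquad u'_\Gamma=(1+o(1))\kappa^{-i}.
$$
Draw $\Gamma$ with probability $(1-p)u_\Gamma+pu'_\Gamma$. Given $\Gamma$, the target law draws its $r-i$ distinct letters from $S$ with probability
$$
p_\Gamma=\frac{pu'_\Gamma}{(1-p)u_\Gamma+pu'_\Gamma}\le2pK^i,
$$
and from $[\ell]$ otherwise.

If $i\le c$, then $p_\Gamma\le p_0$. With probability $p_\Gamma/p_0$, fill the pattern with the first $r-i$ entries of the sample tuple. Otherwise fill it with fresh uniform distinct letters. This gives the target conditional law exactly. If $i>c$, abort. That event has probability $O(\kappa^{-c})=O(n^{-2})$ per tuple.

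**Step 3: Segments.** Cut $[2n]$ into segments with continuation probability $\lambda$. Some segment is longer than $r$ with probability at most $2n\lambda^r=o(1)$. Otherwise, fill each segment with a prefix of its own converted tuple. ∎

The next lemma shows that one of the predictions nearly identifies $S$.

**Lemma A.2.** *Suppose $\mathsf{Risk}(Q)=O(n^{-\varepsilon}\sqrt{\ell/n})$, and let $S_t=\{x:Q_t(x)\ge\lambda/(8\kappa)\}$. Under $\mathsf{HMM}(p,\lambda,U,U_S)$, with probability $1-o(1)$, some $t\in[n,2n)$ has $|S_t\triangle S|=o(\kappa)$.*

*Proof.* Consider the Bayes filter within a window. If its posterior probability of state $1$ is $b$, then the next state is $1$ with probability $\lambda b+(1-\lambda)p$. Observing a letter of $S$ multiplies the odds by $K$. Since $\lambda K\ge2n^\delta$ and $(1-\lambda)K\ge2$, the new posterior is at least
$$
\min\big\{\tfrac12,\ \max\{n^\delta b,\,p\}\big\}.
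$$
As $p\ge1/n$, the posterior is at least $1/2$ after $L=\lceil1/\delta\rceil+1$ consecutive letters of $S$.

Call $t$ *good* if its last $L$ letters lie in $S$. At a good time, $P_t(x)\ge\lambda/(2\kappa)$ on $S$, and $P_t(x)\le1/\ell\le\lambda/(32\kappa)$ off $S$. Each misclassified letter thus contributes at least $\lambda/(32\kappa)$ to $H^2(P_t,Q_t)$, so
$$
|S_t\triangle S|\le32\,\kappa\,H^2(P_t,Q_t)/\lambda.\tag{10}
$$

Take $\lfloor n/L\rfloor$ disjoint intervals of length $L$ in $[n,2n)$. For each, consider the event that a segment in state $1$ begins at its first step and lasts through the interval. These events are independent and have probability $(1-\lambda)p\lambda^{L-1}\ge pn^{-2\delta}/2$. Since $pn^{1-2\delta}\to\infty$, there are $\Omega(pn^{1-2\delta})$ good times with probability $1-o(1)$.

By (2) and Markov's inequality, $\sum_tH^2(P_t,Q_t)\le n\,\mathsf{Risk}(Q)\log n$ with probability $1-o(1)$. Some good time therefore satisfies
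$$
\frac{H^2(P_t,Q_t)}\lambda=O\Big(\frac{\mathsf{Risk}(Q)\,n^{2\delta}\log n}{p\lambda}\Big)=O\big(n^{-\varepsilon+(2c+6)\delta+\delta^2}\log n\big)=o(1).
$$
The claim follows from (10). ∎

*Proof of Theorem 5.3.* Suppose such a predictor exists. Generate the data of Lemma A.1, compute the sets $S_t$, and discard those larger than $2\kappa$. Accept a held-out tuple if one remaining set contains all of its first $r-1$ entries. Output the set of last entries of the accepted tuples.

The held-out tuples are independent of the sets $S_t$. The probability of accepting any unplanted tuple is therefore at most $n^2(2/K)^{r-1}=o(1)$. So the output is contained in $S$ with probability $1-o(1)$.

On the event of Lemma A.2, a remaining set contains all but $o(\kappa)$ letters of $S$. For each $x\in S$, a held-out tuple is then planted, ends in $x$ and is accepted with probability at least $p_0/(2\kappa)$. Moreover,
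$$
np_0/\kappa=\sqrt{n/\ell}\,/K=n^{(1-\alpha)/2-2\delta+o(1)}
$$
is a positive power of $n$. By a union bound, every $x\in S$ is output with probability $1-o(1)$. We have recovered $S$ in polynomial time, contradicting Conjecture 5.2. ∎

## B Proof of Lemma 4.2

Write $\bar\nu=\nu_{\bar z}$ and $\Delta=\nu_1-\nu_0$.

**Step 1: The empirical marginal.** Given the hidden path, the letters are independent and $\hat\nu$ has mean $\bar\nu$. By Bernstein's inequality, with probability $1-O(1/n)$,
$$
|\hat\nu(x)-\bar\nu(x)|\lesssim\sqrt{\bar\nu(x)\log n/n}+(\log n)/n\qquad\text{for all }x.\tag{11}
$$
Hence $\|\hat\nu-\bar\nu\|_1\lesssim\eta$. Also $H^2(\nu_\theta,\bar\nu)\le\min\{2|\theta-\bar z|,\,H^2(\nu_0,\nu_1)\}$. The candidate with $u=0$ therefore proves the lemma unless
$$
H^2(\nu_0,\nu_1)\ge\eta\qquad\text{and}\qquad|\lambda|v\ge C_1\eta,
$$
where $C_1$ is a large absolute constant. We treat this remaining case.

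**Step 2: The hidden correlation.** Let $\varphi=T^{-1}\sum_{t=1}^T(Z_t-\bar z)(Z_{t+1}-\bar z)$, with indices modulo $T$. For $t<T$, the variables $\xi_t=Z_{t+1}-M(0,1)-\lambda Z_t$ are martingale differences bounded by one, and
$$
T\varphi=\lambda Tv+\sum_{t<T}Z_t\xi_t-\bar z\sum_{t<T}\xi_t+O(1).
$$
Azuma's inequality gives $|\varphi-\lambda v|\lesssim\eta$ with probability $1-O(1/n)$. In the remaining case, this implies $|\varphi|\ge|\lambda|v/2$.

**Step 3: Bigram concentration.** Take the grid value $\gamma$ with $\gamma/2<H^2(\nu_0,\nu_1)\le\gamma$. Put
$$
w=\bar\nu+\gamma/\ell,\qquad W=\operatorname{diag}(w),\qquad\|y\|_w^2=\sum_xy(x)^2/w(x).
$$
Since $\gamma/\ell\ge(\log n)/(\eta n)$ and $\eta$ is small, (11) gives $W/2\preceq\hat W\preceq2W$ and $\|\hat\nu-\bar\nu\|_w\lesssim\eta$.

Let $\nu^+$ and $\nu^-$ be the coordinatewise maximum and minimum of $\nu_0,\nu_1$, and let $\mathcal A=\{\nu^+>4\nu^-\}$. On $\mathcal A$ we have $(\sqrt{\nu^+}-\sqrt{\nu^-})^2\ge\nu^+/4$, so $\nu^+(\mathcal A)\le4\gamma$. Off $\mathcal A$ we have $\nu_z\le4\bar\nu$. Consequently,
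$$
\sum_x\frac{\nu_z(x)}{w(x)}\le4\ell+\frac{4\gamma}{\gamma/\ell}=8\ell\qquad(z=0,1).\tag{12}
$$

Condition on the hidden path, and set $Y_t=W^{-1/2}e_{X_t}e_{X_{t+1}}^\top W^{-1/2}$. Then $\|Y_t\|\le\ell/\gamma$. By (12), both $\sum_t\mathbb EY_tY_t^\top$ and $\sum_t\mathbb EY_t^\top Y_t$ are at most $8\ell T\operatorname{diag}(\bar\nu/w)\preceq8\ell T\,I$.

The matrix Bernstein inequality (Tropp, 2012) applies to independent centered $\ell\times\ell$ matrices of norm at most $R$ whose two variance sums have norm at most $V$. It bounds the norm of their sum by $O(\sqrt{V\log n}+R\log n)$ with probability $1-1/n$. Split the edges of the $T$-cycle into three matchings, within each of which the $Y_t$ are independent. This gives
$$
\Big\|\frac1T\sum_t(Y_t-\mathbb EY_t)\Big\|\lesssim\eta+\eta^2/\gamma\lesssim\eta .
$$

The conditional mean of $\hat B$ is $\bar\nu\bar\nu^\top+\varphi\Delta\Delta^\top$. Since $\|\bar\nu\|_w\le1$, replacing $\bar\nu\bar\nu^\top$ by $\hat\nu\hat\nu^\top$ costs another $O(\eta)$ after normalization. Thus
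$$
\big\|\hat W^{-1/2}(\hat B-\hat\nu\hat\nu^\top-\varphi\Delta\Delta^\top)\hat W^{-1/2}\big\|\lesssim\eta.\tag{13}
$$

**Step 4: The estimated direction.** By (13), the best rank-one approximation of the algorithm's matrix is within $O(\eta)$ of $\varphi\hat W^{-1/2}\Delta\Delta^\top\hat W^{-1/2}$. Multiply their difference on the left by the projection orthogonal to $\hat W^{-1/2}g_\gamma$, which annihilates the approximation.

Let $\Delta'$ be the projection of $\Delta$ onto the span of $g_\gamma$ in the inner product defined by $\hat W^{-1}$. Since $W$ and $\hat W$ are comparable, we obtain
$$
\|\Delta-\Delta'\|_w\,\|\Delta\|_w\lesssim\frac\eta{|\lambda|v},\qquad\|\Delta-\Delta'\|_w\lesssim\|\Delta\|_w.\tag{14}
$$

**Step 5: Conversion to Hellinger distance.** Let $\mathcal A'=\mathcal A\cup\{\nu^+\le\gamma/\ell\}$. Then $w(\mathcal A')\le6\gamma$. Off $\mathcal A'$, we have $w\le2\nu^+\le8\nu_\theta$ for every $\theta\in[0,1]$. Writing $(\cdot)_+$ for the positive part, every real vector $y$ therefore satisfies
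$$
H^2\big(\nu_\theta,(\nu_\theta+y)_+\big)\le\sum_{x\notin\mathcal A'}\frac{y(x)^2}{\nu_\theta(x)}+\sum_{x\in\mathcal A'}|y(x)|\le8\|y\|_w^2+\sqrt{6\gamma}\,\|y\|_w.\tag{15}
$$
For $\theta=0$ and $y=\Delta$, the left side exceeds $\gamma/2$. Hence $\sqrt\gamma\lesssim\|\Delta\|_w$.

Now take $y=(\theta-\bar z)(\Delta'-\Delta)$, so that $\nu_\theta+y=\bar\nu+(\theta-\bar z)\Delta'$. By (14) and (15),
$$
H^2\big(\nu_\theta,(\bar\nu+(\theta-\bar z)\Delta')_+\big)\lesssim\|\Delta\|_w\|y\|_w\lesssim|\theta-\bar z|\,\frac\eta{|\lambda|v}.
$$

**Step 6: Rounding.** We have $(\theta-\bar z)\Delta'=ug_\gamma$ for some $|u|\le\sqrt{2\ell/\gamma}\le n$, and $\|g_\gamma\|_1\le(\operatorname{tr}\hat W)^{1/2}\le\sqrt3$. Rounding $u$ to the grid and replacing $\bar\nu$ by $\hat\nu$ moves the positive part by $O(\eta)$ in $L_1$, and hence in $H^2$.

If the resulting vector is zero, it is at distance one from $\nu_\theta$, so the claimed bound is at least a constant and holds for any candidate. Otherwise, normalizing it at most doubles its Hellinger distance from $\nu_\theta$. Mixing in the uniform law moves it by $O(1/n)$ in $H^2$. The triangle inequality completes the proof. ∎
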